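\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand\esp{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\R{\mathbb{R}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\e{\mathbf{e}}
\newcommand\Xn{\mathbf{X}_n}
\newcommand\Em{\mathbf{E}_m}
\newcommand\one{\mathbf{1}}
\newcommand\mn{\mathfrak{m}_n}
\newcommand\Kn{\mathfrak{K}_n}
\newcommand\Zt{\widetilde{Z}_m}
\newcommand\Gt{\widetilde{\Gamma}_m}
\newcommand\dd{\mathrm{d}}
\newcommand\var{\operatorname{Var}}
\newcommand\sgn{\operatorname{sgn}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{A short proof of consistency for approximate excursion sets
of a Gaussian random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
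\maketitle

\begin{abstract}
The excursion set of a Gaussian random field can be approximated by
simulating the field at finitely many points and predicting it elsewhere.
Azzimonti, Bect, Chevalier and Ginsbourger showed that this scheme is
consistent in expected distance in measure exactly when the prediction
variance tends to zero almost everywhere. We give a short proof that yields
both implications at once and uses no estimate of a Gaussian probability:
the distance always has a limit, and one can read off when that limit is
zero. The argument extends from half-lines to every Borel range of output
values that is neither Lebesgue null nor the complement of a null set.

\smallskip
\noindent\textbf{Keywords:} Set estimation, Gaussian processes, kriging,
conditional simulations, consistency
\end{abstract}

\section{Introduction}

Safety and reliability studies often ask which inputs of a numerical model
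push its output above a critical level (see, e.g.,~\cite{BGLPV},
\cite{CBGVPR}). When few model runs are affordable, the response is commonly
described by a \textit{Gaussian Random Field} (GRF) $Z$ conditioned on those
runs. The critical inputs then form a random set $\Gamma$, whose
realizations are expensive to generate at high resolution.

Azzimonti, Bect, Chevalier and Ginsbourger~\cite{ABCG} reduce this cost by
simulating $Z$ at $m$ points only and thresholding the resulting kriging
predictor. Their main theoretical result~\cite[Proposition~4]{ABCG} says that
the sets so obtained converge to $\Gamma$ in expected distance in measure if
and only if the kriging variance tends to zero almost everywhere. To our
knowledge, theirs is the only published proof of this equivalence. It obtains
sufficiency by balancing a density bound against Chebyshev's inequality. For
necessity it exhausts the domain by subsets, passes through convergence in
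measure on each of them, and relies on a uniform lower bound for the
misclassification probability~\cite[Lemma~6]{ABCG}, established by separate
Gaussian estimates in two variance regimes.

Related results are available. Vazquez and Piera Mart\'inez~\cite{VP} had
earlier bounded the misclassification probability from above for intrinsic
kriging. Bect, Bachoc and Ginsbourger~\cite{BBG} prove the consistency of
sequential designs by passing to a limiting conditional distribution and
determining where an uncertainty functional vanishes (see~\cite{SG} for
vector-valued fields). We follow the same general plan. In those works the
limit is a random Gaussian measure on a function space, obtained by
martingale arguments, whereas here the limit of a monotone sequence of real
numbers is enough.

The contribution of this note is a proof of the equivalence that dispenses
with both bounds and with the localization. At each location we write the
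field and all of its predictors, in distribution, in terms of the same two
independent normal variables. This expression still makes sense for
$m=\infty$, and the result follows by bounded convergence.

The note has five sections. Section~\ref{sec:prelim} fixes the setting.
Section~\ref{sec:main} contains the whole proof, followed by two complements
that are proved in Appendices~\ref{app:dense} and~\ref{app:borel}.
Section~\ref{sec:pract} shows how to recover quantitative bounds when they
are wanted, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prelim}

We keep the setting of~\cite{ABCG}. Let $D\subset\R^d$ be compact, $\mu$ a
finite Borel measure on $D$, and $T=[t,\infty)$ with $t\in\R$. A GRF $Z$ on
$D$ with continuous paths has been observed at $\Xn=\{\x_1,\dots,\x_n\}$. The
observed values are fixed, and $\prob_n$, $\esp_n$, $\var_n$ refer to the
conditional distribution given them. Under $\prob_n$ the field is Gaussian,
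with continuous mean $\mn$, continuous covariance $\Kn$ and variance
$s_n^2(\x)=\Kn(\x,\x)$. Except in Corollary~\ref{cor:dense}\,b), only this
conditional distribution is used. Constants count as Gaussian variables.

\subsection{Distance in measure}

Approximations of $\Gamma=\{\x\in D: Z(\x)\in T\}$ are assessed through the
symmetric difference $\Delta$ (see, e.g.,~\cite{Mol}, Chapter~2).

\begin{definition}[Expected distance in measure]
For random closed subsets $\Gamma_1,\Gamma_2$ of $D$, put
$d_{\mu,n}(\Gamma_1,\Gamma_2)=\esp_n[\mu(\Gamma_1\Delta\Gamma_2)]$.
\end{definition}

\subsection{Predicted conditional simulations}

Fix a sequence $\e_1,\e_2,\dots$ in $D$, let $\Em=\{\e_1,\dots,\e_m\}$, and
define
\begin{gather*}
  \Zt(\x)=\esp_n\bigl(Z(\x)\bigm|Z(\Em)\bigr),\qquad
  s_{n,m}^2(\x)=\var_n\bigl(Z(\x)-\Zt(\x)\bigr),\\
  \Gt=\{\x\in D:\Zt(\x)\in T\}.
\end{gather*}
Gaussian conditioning is orthogonal projection: $\Zt(\x)$ is the projection
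of $Z(\x)$ on the span of $1,Z(\e_1),\dots,Z(\e_m)$ in $L^2(\prob_n)$. In
particular $\Zt$ and $s_{n,m}$ are continuous in $\x$, and the following two
standard facts hold.
\begin{itemize}
\item[(K1)] The variables $\Zt(\x)$ and $Z(\x)-\Zt(\x)$ are jointly Gaussian
  and uncorrelated, hence independent. Their means are $\mn(\x)$ and $0$, and
  their variances are $s_n^2(\x)-s_{n,m}^2(\x)$ and $s_{n,m}^2(\x)$.
\item[(K2)] The spans increase with $m$, so
  $s_n\ge s_{n,1}\ge s_{n,2}\ge\dots\ge0$. We write $s_{n,\infty}$ for the
  pointwise limit.
\end{itemize}

\section{Main results}
\label{sec:main}

\subsection{Expected distance in measure through two normal variables}

Let $U$ and $V$ be independent standard normal variables. For $\x\in D$,
which we omit from the notation, and for $1\le m\le\infty$, set
\begin{equation}
\label{eq:AB}
\begin{gathered}
  A_m=\mn+\sqrt{s_n^2-s_{n,m}^2}\;U,\qquad B_m=A_m+s_{n,m}V,\\
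  \rho_{n,m}=\esp\,\bigl|\one_T(A_m)-\one_T(B_m)\bigr|.
\end{gathered}
\end{equation}
For finite $m$, the pair $(A_m,B_m)$ is distributed as $(\Zt(\x),Z(\x))$
by~(K1). Hence $\rho_{n,m}(\x)=\prob_n(\x\in\Gamma\Delta\Gt)$ and, by
Tonelli's theorem,
\begin{equation}
\label{eq:tonelli}
  d_{\mu,n}(\Gamma,\Gt)=\int_D\rho_{n,m}\,\dd\mu .
\end{equation}

\subsection{Convergence result}

\begin{proposition}[Consistency, {\cite[Proposition~4]{ABCG}}]
\label{prop:main}
The distance $d_{\mu,n}(\Gamma,\Gt)$ tends to zero as $m\to\infty$ if and
only if $s_{n,m}^2(\x)\to0$ for $\mu$-almost every~$\x$.
\end{proposition}

\begin{proof}
We make two observations at a fixed $\x\in D$.

\smallskip\noindent
a) \emph{$\rho_{n,m}\to\rho_{n,\infty}$.}
If $s_{n,\infty}=s_n$, the sequence is constant by~(K2). Otherwise $A_\infty$
and $B_\infty$ are Gaussian with positive variance, so almost surely neither
equals $t$, the only discontinuity of $\one_T$. Since $A_m\to A_\infty$ and
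$B_m\to B_\infty$, bounded convergence applies in~\eqref{eq:AB}.

\smallskip\noindent
b) \emph{$\rho_{n,\infty}=0$ if and only if $s_{n,\infty}=0$.}
If $s_{n,\infty}=0$, then $B_\infty=A_\infty$. Otherwise, given $U$, the
variable $B_\infty$ is Gaussian with positive variance, so it falls with
positive probability in whichever of $T$ and $\R\setminus T$ does not contain
$A_\infty$.

\smallskip
By~\eqref{eq:tonelli}, a) and bounded convergence,
$d_{\mu,n}(\Gamma,\Gt)\to\int_D\rho_{n,\infty}\,\dd\mu$. By b), this limit is
zero if and only if $s_{n,\infty}=0$ $\mu$-almost everywhere.
\end{proof}

\begin{remark}
Locations where $\mn(\x)=t$ need no special treatment. They belong to none of
the localizing sets $D_{n,M}$ of~\cite[Appendix~A]{ABCG}, so the proof of
necessity given there needs an additional argument when they carry positive
measure.
\end{remark}

The consequence for dense sequences~\cite[Corollary~5]{ABCG} follows in the
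usual way. Recall from~\cite{VB} that $Z$ has the \textit{No-Empty-Ball}
(NEB) property if, for every sequence $(\y_k)$ and every $\x$, the variance
$\var(Z(\x)\mid Z(\y_1),\dots,Z(\y_k))$ tends to zero exactly when $\x$ is in
the closure of $\{\y_1,\y_2,\dots\}$.

\begin{corollary}
\label{cor:dense}
Let $F$ be the closure of $\Xn\cup\{\e_1,\e_2,\dots\}$.

\noindent
a) If $\mu(D\setminus F)=0$, in particular if $(\e_i)$ is dense in $D$, then
$d_{\mu,n}(\Gamma,\Gt)\to0$.

\noindent
b) Under the NEB property, $d_{\mu,n}(\Gamma,\Gt)\to0$ implies
$\mu(D\setminus F)=0$. It implies that $(\e_i)$ is dense if, in addition,
$\mu$ has support $D$ and no point of $\Xn$ is isolated in $D$.
\end{corollary}

The last two conditions are not written out in~\cite{ABCG}, but they are
needed: a region that $\mu$ ignores, or an isolated point already observed,
never has to be simulated.

The proof of Proposition~\ref{prop:main} depends very little on the shape of
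$T$. For a Borel set $T$ the indicators of $\Gamma$ and $\Gt$ remain jointly
measurable, so $d_{\mu,n}(\Gamma,\Gt)$ is still defined and given
by~\eqref{eq:tonelli}.

\begin{proposition}[General ranges]
\label{prop:borel}
Proposition~\ref{prop:main} holds for every Borel set $T\subset\R$ such that
both $T$ and $\R\setminus T$ have positive Lebesgue measure.
\end{proposition}

These two complements are proved in Appendices~\ref{app:dense}
and~\ref{app:borel}.

\section{Practicalities}
\label{sec:pract}

The proof in~\cite{ABCG} produces explicit bounds on $\rho_{n,m}$ along the
way. Consistency does not require them, but~\eqref{eq:AB} also gives the
exact value. The formula below equals twice Owen's function at
$(h,\tan\theta)$, and is a special case of his reduction of bivariate normal
probabilities~\cite{Owen}. We include a direct derivation.

\begin{proposition}[Misclassification probability]
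\label{prop:owen}
Let $T=[t,\infty)$. Where $s_n>0$, put $h=(t-\mn)/s_n$ and
$\theta=\arcsin(s_{n,m}/s_n)\in[0,\pi/2]$. Then
\begin{equation}
\label{eq:owen}
  \rho_{n,m}=\frac1\pi\int_0^\theta
  \exp\Bigl(-\frac{h^2}{2\cos^2\psi}\Bigr)\,\dd\psi .
\end{equation}
\end{proposition}

\begin{proof}
Since $\one_T$ is nondecreasing, the absolute value in~\eqref{eq:AB} equals
$\sgn(V)\,(\one_T(B_m)-\one_T(A_m))$. As $\sgn(V)$ is centered and
independent of $A_m$,
\[
  \rho_{n,m}=\esp\bigl[\sgn(V)\one_{W\ge h}\bigr],\qquad
  W=U\cos\theta+V\sin\theta .
\]
Replacing $(U,V)$ by $(-U,-V)$ turns this expectation into
$-\esp[\sgn(V)\one_{W\le-h}]=\esp[\sgn(V)\one_{W\ge-h}]$, so we may take
$h\ge0$. Write $(U,V)=R\,(\cos(\theta+\psi),\sin(\theta+\psi))$, where $\psi$
is uniform on $(-\pi,\pi]$ and independent of $R$, and
$\prob(R\ge r)=e^{-r^2/2}$ for $r\ge0$. Then $W=R\cos\psi$, so only
$|\psi|<\pi/2$ contributes, and
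\[
  \rho_{n,m}=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\sgn(\theta+\psi)
  \exp\Bigl(-\frac{h^2}{2\cos^2\psi}\Bigr)\,\dd\psi .
\]
The ranges $\psi<-\theta$ and $\psi>\theta$ cancel, which
leaves~\eqref{eq:owen}.
\end{proof}

In particular $\rho_{n,m}\le\theta/\pi\le s_{n,m}/(2s_n)$, whereas the upper
bound in~\cite{ABCG} is of order $\sqrt{s_{n,m}}$. The right-hand side
of~\eqref{eq:owen} is strictly increasing in $\theta$ and nonincreasing in
$|h|$. It is therefore bounded away from zero when $|h|\le M$ and
$s_{n,m}\ge\varepsilon s_n>0$, which recovers~\cite[Lemma~6]{ABCG}.

\section{Conclusions}
\label{sec:concl}

Along any sequence of simulation points, the expected distance in measure
converges to $\int_D\rho_{n,\infty}\,\dd\mu$. The criterion of~\cite{ABCG}
then comes down to the fact that independent Gaussian noise of positive
variance can carry any value across the threshold. The argument uses only the
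monotonicity of the kriging variance and the distribution of the predictor
and its error at one location at a time.

\appendix

\section{Proof of Corollary~\ref{cor:dense}}
\label{app:dense}

a) The projection property gives $s_{n,m}^2(\x)\le\var_n(Z(\x)-Z(\y))$ for
all $\y\in\Xn\cup\Em$. Since $\Kn$ is continuous, $s_{n,\infty}=0$ on $F$,
and Proposition~\ref{prop:main} applies.

b) We have $s_{n,m}^2(\x)=\var(Z(\x)\mid Z(\Xn),Z(\Em))$. The NEB property
for the sequence $\x_1,\dots,\x_n,\e_1,\e_2,\dots$ thus gives
$s_{n,\infty}>0$ on $D\setminus F$, and $\mu(D\setminus F)=0$ by
Proposition~\ref{prop:main}. If $\mu$ has support $D$, the relatively open
set $D\setminus F$ must be empty. The complement in $D$ of the closure of
$\{\e_1,\e_2,\dots\}$ is then relatively open and contained in the finite set
$\Xn$. Any point of it would be a point of $\Xn$ isolated in $D$, so it is
empty. \qed

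\section{Proof of Proposition~\ref{prop:borel}}
\label{app:borel}

Observation b) in the proof of Proposition~\ref{prop:main} holds as written,
because a Gaussian law of positive variance charges both $T$ and its
complement. It remains to prove a) when $s_{n,\infty}<s_n$.

Every $B_m$, $m\le\infty$, has the law $\gamma=\mathcal N(\mn,s_n^2)$. There
is a constant $C$ such that $\var A_m\in[s_n^2/C^2,s_n^2]$ for all large $m$,
including $m=\infty$. Comparing densities, the law of $A_m$ is then at most
$C\gamma$. For these $m$, replacing $\one_T$ in~\eqref{eq:AB} by a bounded
continuous function $g$ changes the expectation by at most
$(C+1)\|g-\one_T\|_{L^1(\gamma)}$. With $g$ in place of $\one_T$, the
expectations converge to their value at $m=\infty$ by bounded convergence.
Hence
\[
  \limsup_{m\to\infty}|\rho_{n,m}-\rho_{n,\infty}|
  \le 2(C+1)\,\|g-\one_T\|_{L^1(\gamma)} ,
\]
and a) follows from the density of bounded continuous functions in
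$L^1(\gamma)$. \qed

\medskip
The condition on $T$ cannot be dropped. If $T$ or its complement is Lebesgue
null, then $\rho_{n,m}=0$ wherever $s_{n,m}<s_n$, whether or not $s_{n,m}$
tends to zero.

\end{document}
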